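# Stochastic Annealing for Locally Stable Point Processes with an Exact Cooling Criterion for Well-ordered Energies

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider annealing by spatial birth-and-death processes on a bounded object space, for a bounded, locally stable posterior density and stepwise decreasing temperatures. The number of objects may be unbounded. Suppose the energy values contain no infinite decreasing sequence, as for blur-free pixel data with an inhibitory Strauss prior. Then every absolutely continuous initial law converges in total variation to the uniform distribution on the posterior modes if and only if Hajek's series diverges at the depth of every trap. For constant death rate, all initial laws are allowed. The criterion can fail for other energies. For arbitrary measurable energies we bound the critical constant of logarithmic cooling from both sides, and we characterize the schedules under which absolutely continuous initial laws are forgotten whatever the posterior.

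*AMS Mathematics Subject Classification:* 60G55, 60J76, 62F15, 68T10.

*Keywords & Phrases:* convergence in total variation, cooling schedule, critical depth, maximum a posteriori estimation, spatial birth-and-death processes, stochastic annealing.

## Introduction

Van Lieshout [11] proposed to find maximum a posteriori (MAP) object configurations by running spatial birth-and-death processes at temperatures $H_n\searrow0$, the $n$th for a time $\tau_n$. She proved convergence in total variation to the uniform distribution on the MAP set, provided that this set has positive measure, the number of objects is bounded, and each $\tau_n$ exceeds a coupling bound [11, §6.2]. The present paper asks how much time is really needed.

For finite state spaces Hajek [8] showed that annealing finds the global minima precisely when $\sum\tau_ne^{-d/H_n}$ diverges, $d$ being the largest depth of a non-global minimum. See [3, 14] for more general rates and [10] for the spectral approach. Critical constants are also known for diffusions [6, 9, 15], and sufficient conditions for chains on general spaces appear in [1, 7]. For point processes, Stoica, Gregori and Mateu [13] proved convergence of a Metropolis–Hastings annealing scheme, and Descombes, Minlos and Zhizhina [4] of a birth-and-death scheme for discs. As far as we know, no necessary and sufficient condition has been given for point processes in continuous space. There the landscape may have infinitely many wells joined by arbitrarily thin passages, and the finite-state arguments do not apply.

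Our main result, Theorem 7, is such a condition. It holds for bounded, locally stable posteriors whose energy values are well-ordered, with no bound on the number of objects. This class contains the Strauss example of [11], which lies outside the convergence theorem given there. Without well-ordering, Theorems 10 and 11 bound the critical cooling constant. They identify it for constant death rate and continuous positive densities on a compact object space that decay with the number of objects. Theorem 12 shows that a schedule works for all bounded, locally stable posteriors if and only if the series diverges for every $d$. Initial laws are absolutely continuous, except where Lemma 4 and Corollary 8 allow more.

Section 1 fixes notation and section 2 contains the basic estimates. Well-ordered energies are treated in section 3 and general ones in section 4. Section 5 gives examples.

## 1 Preliminaries

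We recall the dynamics of [11] and define depth in a way that ignores null sets.

### 1.1 Notation

Object space $U$ is a bounded Borel subset of $\mathbb R^d$ with Lebesgue measure $\nu$, $\nu(U)>0$ (continuous case), or a finite set with counting measure $\nu$ (discrete case). A configuration is a finite set $x\subseteq U$, with $n(x)$ elements. The reference probability $m$ is the unit rate Poisson law, or normalized counting measure, respectively.

Let $q(x)=f(\mathbf y\mid x)p(x)$ be likelihood times prior. Throughout we assume

**(A)** $q$ is measurable, bounded and not identically zero, and $q(x\cup u)\le\Lambda q(x)$ for all $x,u$ and some $\Lambda\ge1$.

The last property, local stability, holds under the hypotheses of [11, Corollary 7]. The set $K=\{q>0\}$ is hereditary, and integrals with respect to $m$ are taken over $K$. On $K$ define the energy and the set of modes by
$$E=\log(\operatorname{ess\,sup}q)-\log q,\qquad \mathcal M=\{E=0\}.$$
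If the set of MAP solutions has positive measure, it equals $\mathcal M$. When $m(\mathcal M)>0$ we put $\pi_\infty=m(\cdot\mid\mathcal M)$. We write $\|\cdot\|$ for total variation distance and $\|\cdot\|_1$ for the norm of $L^1(m)$. The empty configuration is an atom of $m$, so the start from an empty scene is absolutely continuous.

### 1.2 Spatial birth-and-death processes

An *edge* is a pair $e=(x,x\cup u)$ of configurations in $K$ with $u\notin x$. Edges carry the measure $J(de)=m(dx)\nu(du)$, of mass at most $\nu(U)$. Put $\nabla\phi(e)=\phi(x\cup u)-\phi(x)$, and let $\partial A$ be the set of edges with exactly one endpoint in $A$.

By the Mecke formula,
$$\int F\,dJ=\int\sum_{u\in x}F(x\setminus u,x)\,m(dx).$$
So both endpoint marginals of $J$ are absolutely continuous. For $\theta\in L^1(J)$ we can therefore define $\nabla^*\theta\in L^1(m)$ by $\int\phi\,\nabla^*\theta\,dm=\int\theta\,\nabla\phi\,dJ$ for bounded $\phi$, and $\|\nabla^*\theta\|_1\le2\int|\theta|\,dJ$. Induction on $n(x)$ gives *connectivity*: if $\nabla\phi=0$ a.e., then $\phi=\phi(\emptyset)$ a.e.

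Fix $k\in[0,1]$. At inverse temperature $\beta=1/H$, the process of [11, (3)–(4)] on $K$ has birth rate $e^{-k\beta\nabla E}$ and death rate $e^{(1-k)\beta\nabla E}$ along each edge. The case $k=1$ is that of constant death rate. By (A) the birth rates are bounded, so there is no explosion. Define
$$W(e)=(1-k)E(x)+kE(x\cup u),\qquad \mu_\beta=e^{-\beta E}m,\qquad \mathcal E_\beta(\phi)=\int(\nabla\phi)^2e^{-\beta W}dJ.$$
By detailed balance, the transition semigroup $P_t$ is self-adjoint on $L^2(\mu_\beta)$ with Dirichlet form $\mathcal E_\beta$ [2, Chapter 6]. All bounded functions belong to the domain of the form, since the stationary jump rate is finite.

We also need a domination bound in the continuous case. Suppose any birth-and-death process runs for a time $s$ with birth rates at most $b$. On the event that all initial objects have died, its state is a subset of a Poisson process of intensity $sb$. Summing over subsets, its law restricted to this event has an $m$-density bounded by the integrable function
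$$e^{\nu(U)}(sb)^{n(\cdot)}.\tag{1}$$

### 1.3 Schedules and traps

A *schedule* consists of inverse temperatures $0<\beta_n=1/H_n\nearrow\infty$ and durations $\tau_n>0$ with $\sum\tau_n=\infty$. Let $\beta(t)$ be the corresponding right-continuous step function and $X_t$ the annealed process. Set
$$\Sigma(\gamma)=\sum_n\tau_ne^{-\gamma/H_n}=\int_0^\infty e^{-\gamma\beta(t)}dt.$$
Densities evolve from time $s$ to time $t$ by a positive, integral-preserving contraction $T_{st}$ of $L^1(m)$.

**Definition 1** *A schedule is **successful** if $\|T_{0t}\rho-T_{0t}\rho'\|_1\to0$ for all probability densities $\rho,\rho'$ on $K$.*

**Definition 2** *A **trap** is a measurable set $A\subseteq K$ with $m(A)>0$ and $\operatorname{ess\,inf}_{K\setminus A}E=0$. Its **depth** is*
$$d(A)=\operatorname*{ess\,inf}_{\partial A}W-\operatorname*{ess\,inf}_AE.$$
*The **critical depth** is $\Gamma=\max\{0,\sup_Ad(A)\}\le\infty$.*

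This is a measurable version of Hajek's notion [8].

## 2 Estimates for the annealed process

The results of this section need only (A). We write $\rho_t$ for the density of $X_t$ under an absolutely continuous start, at time $0$ or later.

### 2.1 Comparison with Gibbs profiles

The *profile* with level $h\ge0$ and constant $C>0$ is
$$w_t=Ce^{\beta(t)(h-E)}.$$
It is invariant during each stage of the schedule. Between stages it decreases only on $\{E>h\}$. The integral $\int_{E>h}w_s\,dm$ is at most $C$ and tends to $0$ as $s\to\infty$. The next two lemmas apply the classical monotonicity of convex entropies to these unnormalized profiles.

**Lemma 1** *For $s\le t$,*
$$\int(\rho_t-w_t)_+dm\le\int(\rho_s-w_s)_+dm+\int_{E>h}w_s\,dm.$$
*If $\ell>h$ and $C'$ is the value of $w_s$ on $\{E=\ell\}$, the contribution of $\{E=\ell\}$ to the last term may be replaced by*
$$\int_0^{C'}\sup_{t'\ge s}m(E=\ell,\ \rho_{t'}>r)\,dr.$$

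**Proof:** Within a stage the left side does not increase, because the evolution is positive, preserves integrals and fixes $w$. When $w$ drops to $w'$, the integrand grows by $\int_{w'}^w1\{\rho>r\}\,dr$. For a given configuration the successive intervals $(w',w]$ are disjoint subsets of $(0,w_s]$. On $\{E=\ell\}$ they do not depend on the configuration. Summing gives both bounds. □

For a given profile put
$$v_t=\frac{\rho_t}{\rho_t+w_t},\qquad c_t=Ce^{\beta(t)(h-W)},\qquad N_A(t)=\int_Av_tw_t\,dm\le\mathbb P(X_t\in A).$$

**Lemma 2** *For measurable $A\subseteq K$ and $s\le t$,*
$$N_A(t)-N_A(s)\ge\int_s^t\Big[2\int_{A\times A}(\nabla v_r)^2c_r\,dJ-\frac14\int_{\partial A}c_r\,dJ\Big]dr-\int_{A\cap\{E>h\}}w_s\,dm.$$
*In particular, for $C=1$ and every $h\ge0$,*
$$\int_0^\infty e^{\beta(t)h}\,\mathcal E_{\beta(t)}(v_t)\,dt\le1.\tag{2}$$

**Proof:** Within a stage, $g=\rho/w$ evolves by $P_t$, and $v=g/(1+g)$. If $g$ is bounded,
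$$\frac{d}{dt}N_A=-\int\nabla g\;\nabla\Big(\frac{1_A}{(1+g)^2}\Big)\,c\,dJ.$$
Let $g,g'$ be the values at the ends of an edge. An edge inside $A$ contributes $(2+g+g')(\nabla v)^2c\ge2(\nabla v)^2c$. A boundary edge, with $g$ the value in $A$, contributes $(g'-g)(1+g)^{-2}c\ge-c/4$. The integrated inequality extends to unbounded $g$ by truncating the initial value and using dominated convergence.

The function $\rho w/(\rho+w)$ is nondecreasing and $1$-Lipschitz in $w$. Hence the changes of temperature cost at most $\int_{A\cap\{E>h\}}w_s\,dm$ in total. For (2), take $A=K$ and use $0\le N_K\le1$. □

### 2.2 Success and failure

**Lemma 3** *Under a successful schedule, $\|T_{st}\sigma\|_1\to0$ for every $s$ and every $\sigma\in L^1(m)$ with integral zero. Moreover $E(X_t)\to0$ in probability from every absolutely continuous start. If $m(\mathcal M)>0$, success is equivalent to $\|\mathcal L(X_t)-\pi_\infty\|\to0$ for all absolutely continuous initial laws.*

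**Proof:** The adjoint of $T_{0s}$ is a finite product of operators $P_r$, each injective by the spectral theorem. So $T_{0s}$ has dense range. As it preserves integrals, it maps the functions with integral zero onto a dense subset of themselves. This proves the first claim.

Fix $h>0$. Since $\mu_\beta(K)=e^{-o(\beta)}$, for large $s$ the normalized density of $\mu_{\beta(s)}$ lies below the profile with level $h$ and $C=1$. Starting from it at time $s$, Lemma 1 gives $\mathbb P(E(X_t)>h)\le2\int_{E>h}w_s\,dm$. By the first claim the same bound holds asymptotically from any density. Now let $s\to\infty$.

If $m(\mathcal M)>0$, Lemma 1 with $h=0$ and $C=1/m(\mathcal M)$ gives
$$\|\mathcal L(X_t)-\pi_\infty\|\le\|\mathcal L(X_s)-\pi_\infty\|+2\int_{E>0}w_s\,dm.\tag{3}$$
Comparison with the process started from $\pi_\infty$ at a large time $s$ shows that success implies convergence. The converse is immediate. □

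**Lemma 4** *Let $A_h=A\cap\{E\le h\}$ have positive measure, and suppose that*
$$\Phi(s)=\int_s^\infty\!\!\int_{\partial A}e^{\beta(t)(h-W)}dJ\,dt$$
*is finite. Then $\liminf\mathbb P(X_t\in A)>0$ for every initial law on $K$. If $\{E\le h\}\setminus A$ also has positive measure, the schedule is not successful.*

**Proof:** Choose $s>0$ with $\Phi(s)<m(A_h)$. From any start, $X_{s/2}=\emptyset$ with positive probability. Given this event, $X_s$ has an a.e. positive density on $K$. By Lemma 2, for all $t\ge s$,
$$\frac{N_A(t)}C\ge\int_A\big(v_s-1\{E>h\}\big)e^{\beta(s)(h-E)}dm-\frac{\Phi(s)}4.$$
As $C\to0$ we have $v_s\uparrow1$, so the right side becomes positive.

For the second claim, start at time $s$ from $m(\cdot\mid A_h)$ and take $C=4/m(A_h)$. Then $N_A(s)\ge4/5$. For large $s$, Lemma 2 gives $\mathbb P(X_t\in A)\ge3/4$ for all $t\ge s$. The same construction applies to $K\setminus A$. By the first claim of Lemma 3, the schedule is not successful. □

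## 3 Stochastic annealing for well-ordered energies

In this section we prove the exact criterion under the assumption

**(W)** outside a null set, the values of $E$ contain no infinite strictly decreasing sequence.

It holds, for instance, if $E$ takes finitely many values below each level. Under (W), every sequence of values has a nondecreasing subsequence. Hence $W$ also takes its values a.e. in a well-ordered set $\mathcal W$, and both sets of values are countable. Essential infima of $E$ and $W$ are then attained on sets of positive measure. In particular $m(\mathcal M)>0$.

We call a trap $A$ *non-optimal* if $m(A\cap\mathcal M)=0$.

### 3.1 Emptying a level

**Lemma 5** *Assume (W), and that $\Sigma(d(A))=\infty$ for all non-optimal traps. Then for each $h>0$, $\rho_t\to0$ in $m$-measure on $\{E=h\}$.*

**Proof:** For $a\in\mathcal W$, consider the subsets of $\{E\ge h\}$ on whose boundary $W>a$ a.e. This class is closed under countable unions, so it has a largest member $R_a$ up to null sets. The $R_a$ decrease with $a$. Their intersection has null boundary and misses $\mathcal M$, so it is null by connectivity. As $\mathcal W$ is well-ordered, the sets
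$$S_a=\Big(\{E\ge h\}\cap\bigcap_{a'\in\mathcal W,\ a'<a}R_{a'}\Big)\setminus R_a$$
form a countable partition of $\{E\ge h\}$ up to null sets. Furthermore $W\ge a$ a.e. on $\partial S_a$.

Fix $a$ such that $S=S_a$ meets $\{E=h\}$ in positive measure. Then $S$ is a non-optimal trap of depth at least $a-h$. Therefore
$$\zeta(t)=\int_0^te^{-(a-h)\beta(r)}dr\to\infty.$$
Use the profile with level $h$ and $C=1$. On $\{E=h\}$ we have $v_tw_t=\rho_t/(1+\rho_t)$, so it suffices to show $N_S(t)\to0$.

Put $I(t)=\int_{W\le a}(\nabla v_t)^2dJ$. By (2), $\int I\,d\zeta<\infty$. Given any $s_j\to\infty$, we can thus choose $t_j\ge s_j$ with
$$\zeta(t_j)-\zeta(s_j)\to0,\qquad I(t_j)\to0.$$
Let $v$ be a subsequential weak* limit of $v_{t_j}$ in $L^\infty(m)$. Testing against functions $\nabla^*\theta$ shows that $\nabla v=0$ a.e. on $\{W\le a\}$. Since $v_t\le\rho_t/w_t$, we have $\int_{E<h-\delta}v_t\,dm\le e^{-\delta\beta(t)}$ for every $\delta>0$, so $v=0$ on $\{E<h\}$. By maximality $\{v>0\}\subseteq R_a$, and hence $v=0$ on $S$. As $w_t\le1$ on $S$,
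$$N_S(t_j)\le\int_Sv_{t_j}\,dm\to0.$$
Finally, Lemma 2 and the bound $W\ge a$ on $\partial S$ give
$$N_S(s_j)\le N_S(t_j)+\tfrac14\nu(U)\,[\zeta(t_j)-\zeta(s_j)]+\int_{E>h}w_{s_j}\,dm\to0.\qquad\square$$

### 3.2 Concentration on the modes

Lemma 5 still allows probability to collect in ever smaller sets, or to escape to ever larger configurations. We now exclude both.

**Lemma 6** *Under the hypotheses of Lemma 5, $\mathbb P(X_t\in\mathcal M)\to1$ and*
$$\lim_{C\to\infty}\limsup_{t\to\infty}\int(\rho_t-C)_+dm=0.$$

**Proof:** Define the nonincreasing function
$$G(h)=\inf_{C>0}\ \limsup_{t\to\infty}\int\big(\rho_t-Ce^{\beta(t)(h-E)}\big)_+dm,\qquad h\ge0.$$
Both assertions follow from $G(0)=0$. By Lemma 1,
$$G(h)\le\int\big(\rho_0-e^{\beta_1(h-E)}\big)_+dm+m(E>h)\to0\qquad(h\to\infty).\tag{4}$$

Fix $h>0$ and $\epsilon>0$. Choose first $C$ and then $s$ so that the profile with level $h$ satisfies
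$$\int(\rho_s-w_s)_+dm\le G(h)+\epsilon,\qquad\int_{E>h}w_s\,dm\le\epsilon,\qquad\int_0^C\sup_{t\ge s}m(E=h,\ \rho_t>r)\,dr\le\epsilon.$$
The third inequality can be arranged by Lemma 5 and dominated convergence.

For $0\le h'<h$, take the profile with level $h'$ that agrees with $w_s$ at time $s$. Applying Lemma 1 to it, with $\ell=h$, yields
$$G(h')\le G(h)+3\epsilon+Ce^{\beta(s)h}\,m(h'<E<h).$$
Here $C$ and $s$ do not depend on $h'$. It follows that $G$ is left continuous, and that $G(h')=G(h)$ whenever $m(h'<E<h)=0$.

Suppose $G(0)>0$. By (4) and left continuity there is a largest $h'$ with $G(h')=G(0)$. By (W) there is an $h>h'$ with $m(h'<E<h)=0$. Then $G(h)=G(0)$, a contradiction. □

### 3.3 The cooling criterion

**Theorem 7** *Assume (A) and (W), and let $k\in[0,1]$.*

*(a) We have $\|\mathcal L(X_t)-\pi_\infty\|\to0$ for every absolutely continuous initial law if and only if*
$$\sum_{n=1}^\infty\tau_n\,e^{-d(A)/H_n}=\infty\tag{5}$$
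*for every trap $A$.*

*(b) If (5) holds for every non-optimal trap, then $\mathbb P(X_t\in\mathcal M)\to1$ for every absolutely continuous initial law. Otherwise $\limsup\mathbb P(X_t\in\mathcal M)<1$ for every initial law.*

**Proof:** If (5) fails for $A$, put $h=\operatorname{ess\,inf}_AE$. Then $\Phi(0)\le\nu(U)\Sigma(d(A))<\infty$. Lemma 4 gives necessity in (a) and, applied to $A\setminus\mathcal M$, in (b). Sufficiency in (b) is Lemma 6. It remains to prove sufficiency in (a).

*Step 1: a weak limit.* Let $F$ be the set of edges $e$ with $\Sigma(W(e))=\infty$. Call $A$ *closed* if $J(F\cap\partial A)=0$. The closed sets form a $\sigma$-algebra.

No closed set splits $\mathcal M$ into two parts of positive measure. Indeed, such a set would be a trap whose depth is a value taken by $W$ outside $F$, contrary to (5). Let $K_0$ be the smallest closed set containing $\mathcal M$, up to null sets. Then every closed subset of $K_0$ is null or has null complement in $K_0$.

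Use the profile with $h=0$ and $C=1$. If $\Sigma(a)=\infty$, then (2) gives $\liminf_t\int_{W\le a}(\nabla v_t)^2dJ=0$. Such sets $\{W\le a\}$ exhaust $F$, the measure $J$ is finite, and $|\nabla v_t|\le1$. So there are $t_j\to\infty$ for which $v_j=v_{t_j}$ satisfies
$$\int_F(\nabla v_j)^2dJ\to0.$$
Pass to a weak* convergent subsequence. The level sets of the limit are closed, so it equals a constant $\kappa$ on $K_0$.

*Step 2: $v_j\to\kappa$ in $L^1(K_0)$.* This is clear in the discrete case. In the continuous case let $Y$ be the birth-and-death process with rates $1$ along $F$ and $0$ along other edges, and let $Q_r$ be its semigroup. It is reversible for $m$, with Dirichlet form $\int_F(\nabla\phi)^2dJ$. Started from $m(\cdot\mid K_0)$, it is stationary and ergodic.

Partition $U$ into finitely many sets $U_i$ with $\nu(U_i)<m(K_0)$. Each $U_i$ is empty with positive stationary probability, so it is almost surely vacated at some time. Let $\epsilon_r(x)$ be the probability that some object of $Y_0=x$ is alive at time $r$. It follows that $\epsilon_r(x)\to0$ as $r\to\infty$, for a.e. $x\in K_0$.

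Apart from this mass, the law of $Y_r$ is absolutely continuous by (1), and for a.e. $x\in K_0$ it is carried by $K_0$. Hence
$$\limsup_j|Q_rv_j(x)-\kappa|\le\epsilon_r(x).$$
The spectral theorem gives $\int(Q_rv_j-v_j)^2dm\le r\int_F(\nabla v_j)^2dJ\to0$. Letting $j\to\infty$ and then $r\to\infty$ proves the claim.

*Step 3: conclusion.* On $\mathcal M$ we have $v_j=\rho_{t_j}/(1+\rho_{t_j})$. So $\rho_{t_j}$ converges there in measure to a constant, which is finite because $\int\rho_{t_j}dm=1$. By Lemma 6, $\rho_{t_j}\to1_{\mathcal M}/m(\mathcal M)$ in $L^1(m)$. Inequality (3) with $s=t_j$ extends the convergence to all times. □

### 3.4 Remarks and extensions

We first consider point masses as initial laws. The following result does not use (W).

**Corollary 8** *Suppose $m(\mathcal M)>0$ and the schedule is successful. Then $\|\mathcal L(X_t)-\pi_\infty\|\to0$ from $m$-almost every initial state. If $k=1$, this holds for every initial law on $K$, uniformly over laws carried by $\{n(x)\le N\}$ for each $N$.*

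**Proof:** Only the continuous case needs an argument. By (1) and Lemma 3, convergence holds from any state, at any starting time, whose objects almost surely all die. For $k=1$ this is true of every state.

For general $k$, partition $U$ into finitely many sets $U_i$, each empty with $\pi_\infty$-probability at least $1/2$. Start from $m(\cdot\mid K)$, and let $p_s$ be the probability that $U_i$ has not been vacated by time $s$. The law of $X_s$ restricted to this event is absolutely continuous, so $p_\infty\le p_s/2$ for all $s$. Thus $p_\infty=0$, and all objects die from almost every start.

Finally let $k=1$ and $n(x)\le N$. Write $P_{st}$ for the transition kernel of $X$, and $\bar\rho$ for the function (1) with $b=\Lambda^{\beta(s)}$. Then
$$\|P_{0t}(x,\cdot)-\pi_\infty\|\le Ne^{-s}+\int\bar\rho(z)\,\|P_{st}(z,\cdot)-\pi_\infty\|\,m(dz).$$
Let $t\to\infty$ and then $s\to\infty$. □

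The experiments in [11, §7.1] favour constant death rate. For repulsive posteriors, Theorem 7 shows that this choice admits the largest class of schedules.

**Corollary 9** *Assume (W), and $q(x\cup u\cup u')\,q(x)\le q(x\cup u)\,q(x\cup u')$ for distinct $u,u'\notin x$. A schedule that is successful for some $k$ is successful for $k=1$.*

**Proof:** Let $A$ be a trap of positive depth for $k=1$. Put $a=\operatorname{ess\,inf}_{\partial A}W$, computed for $k=1$, and $O=\{E<a\}$. Then $1_A$ is constant along a.e. edge whose larger endpoint is in $O$.

We claim that for a.e. $z\notin O$, the function $1_A$ is a.e. constant on the neighbours of $z$ that lie in $O$. Two neighbours $z\cup u$ and $z\cup u'$ are joined by such edges through $z$. Two neighbours $z\setminus u$ and $z\setminus u'$ are joined through their intersection. Neighbours $z\setminus u$ and $z\cup u'$ are joined through $z'=(z\setminus u)\cup u'$, which is in $O$ because
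$$E(z')\le E(z\setminus u)+E(z\cup u')-E(z)<a.$$

Define $A'$ by keeping $1_A$ on $O$ and assigning this constant to each $z\notin O$, or $0$ if $z$ has no such neighbours. For any $k$, an edge with $W<a$ has an endpoint in $O$, so almost no such edge is in $\partial A'$. Hence $A'$ is a trap whose depth for $k$ is at least the depth of $A$ for $k=1$. Apply Theorem 7(a). □

## 4 Stochastic annealing for general energies

We now drop (W) and allow $m(\mathcal M)=0$. The consequences of success are those stated in Lemma 3 and Corollary 8.

### 4.1 Logarithmic schedules

**Definition 3** *Let $\Gamma^+$ be the infimum of those $\gamma\ge0$ for which, for each $h>0$, there is a constant $B_h$ such that all bounded $\phi$ satisfy*
$$\iint_{\{E\le h\}^2}(\phi(x)-\phi(z))^2\,m(dx)\,m(dz)\le B_h\int_{W\le h+\gamma}(\nabla\phi)^2dJ.\tag{6}$$

**Theorem 10** *Assume (A). A schedule is successful if $\Sigma(\gamma)=\infty$ for some $\gamma>\Gamma^+$. It is not successful if $\Sigma(\gamma)<\infty$ for some $\gamma<\Gamma$.*

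**Proof:** For the second claim, take a trap with $d(A)>\gamma$ and apply Lemma 4 with $h=\operatorname{ess\,inf}_{\partial A}W-\gamma$.

For the first, choose $\gamma_0<\gamma$ for which (6) holds. Put $\delta=(\gamma-\gamma_0)/4$ and let $L$ be a positive multiple of $\delta$. Split the pairs $(x,z)$ according to the interval $[(i-1)\delta,i\delta]$ containing $\max\{E(x),E(z)\}$, and use (6) with $h=i\delta$. This gives
$$\iint_{\{E\le L\}^2}(\phi(x)-\phi(z))^2\,d\mu_\beta\,d\mu_\beta\le B\,e^{(\gamma_0+\delta)\beta}\,\mathcal E_\beta(\phi),\tag{7}$$
with $B$ independent of $\beta$.

Let $v^h$ correspond to the profile with $C=1$ and level $h\in\{0,\delta,\dots,L\}$. By (2) and $\Sigma(\gamma)=\infty$, there are times tending to infinity at which
$$\sum_he^{\beta h}\,\mathcal E_\beta(v^h)\le e^{-\gamma\beta}.\tag{8}$$
They can be chosen to serve two given initial densities at once. We work at these times.

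Put $\xi=\rho e^{\beta E}$ and $S=\{E\le L,\ \xi\le e^{\beta L}\}$. For $x,z\in S$, let $h$ be the least of the above levels with $\xi(x),\xi(z)\le e^{\beta h}$. Then $|\xi(x)-\xi(z)|\le4e^{\beta h}|v^h(x)-v^h(z)|$ and $1+\xi(x)+\xi(z)\ge e^{\beta(h-\delta)}$. Therefore
$$\frac{(\xi(x)-\xi(z))^2}{1+\xi(x)+\xi(z)}\le16\,e^{\beta(h+\delta)}\big(v^h(x)-v^h(z)\big)^2.$$
By (7), (8) and Cauchy–Schwarz,
$$\iint_{S^2}|\xi(x)-\xi(z)|\,d\mu_\beta\,d\mu_\beta=O(e^{-\delta\beta}).$$
Now $\mu_\beta(K\setminus S)\le2e^{-\beta L}$, whereas $\mu_\beta(K)=e^{-o(\beta)}$. It follows that $\rho1_S$ is within $o(1)$ in $L^1(m)$ of $\mathbb P(X_t\in S)\,e^{-\beta E}/\mu_\beta(K)$.

Let $w$ be the profile with level $L$ and $C=1$. Outside $S$ we have $\rho\le2(\rho-w/2)_++1\{E>L\}$. So by Lemma 1,
$$\mathbb P(X_t\notin S)\le2\int(\rho_0-w_0/2)_+dm+2\,m(E>L),$$
which tends to $0$ as $L\to\infty$. The two densities thus come arbitrarily close to each other. Their distance is nonincreasing, so it tends to zero. □

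**Theorem 11** *Assume (A).*

*(a) Suppose $\Delta\ge0$, and a.e. $x\in K$ can be emptied one object at a time along edges with $W\le E(x)+\Delta$. Then $\Gamma^+\le\Delta$. In particular, $\Gamma^+\le n_0\log\Lambda$ if $n(x)\le n_0$ on $K$.*

*(b) Let $k=1$. Let $U$ be compact, with every nonempty relatively open subset of positive Lebesgue measure. Suppose $q$ is given on each $U^n$ by a positive, continuous, symmetric function, and $\sup_{U^n}q\to0$. Then $\Gamma^+=\Gamma$. Thus $\tau_n=1$, $H_n=c/\log(n+1)$ is successful for $c>\Gamma$ and not for $c<\Gamma$.*

**Proof:** (a) We use a path argument in the manner of [10]. Let $E(x)\le h$. Cauchy–Schwarz, with weight $2^j$ on the $j$th deletion, gives
$$(\phi(x)-\phi(\emptyset))^2\le\sum_{z\subset x}\ \sum_{u\in x\setminus z}2^{n(x)-n(z)}\big[(\nabla\phi)^2\,1\{W\le h+\Delta\}\big](z,z\cup u).$$
By the Mecke formula, the right side has integral at most $2e^{2\nu(U)}\int_{W\le h+\Delta}(\nabla\phi)^2dJ$. This implies (6). The special case follows from $E(z)\le E(x)+n_0\log\Lambda$ for $z\subseteq x$.

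(b) Theorem 10 implies $\Gamma\le\Gamma^+$. Conversely, fix $\gamma>\Gamma$ and $h>0$. Let $D(\phi)$ be the integral on the right of (6), and let $O=\{E<h+\gamma\}$, an open subset of the disjoint union of the $U^n$.

A *box* is a product of nonempty open subsets of $U$, the empty product being $\{\emptyset\}$. Call a box *good* if the variance of $\phi$ on it is at most a constant times $D(\phi)$, for all $\phi$. Call two good boxes *equivalent* if the squared difference of the means of $\phi$ obeys such a bound. Good boxes that overlap, or differ by a permutation, are equivalent.

Let $V\subseteq O$ be a box. Since $k=1$, the mean of $(\phi(x)-\phi(x\setminus x_i))^2$ over $V$ is at most a constant times $D(\phi)$. The Efron–Stein inequality [5] bounds the variance on $V$ by the sum of these means over $i$. So $V$ is good. Each box obtained by dropping one factor of $V$ is then good and equivalent to $V$.

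The unions of the equivalence classes are therefore disjoint open symmetric sets covering $O$, and $W\ge h+\gamma$ on their boundaries. If two of them met $\{E\le h\}$, one of them or its complement would be a trap of depth at least $\gamma$. This is impossible. Hence the compact set $\{E\le h\}$ is covered by finitely many equivalent good boxes, which gives (6). □

### 4.2 Universal schedules

In practice the depths are unknown, and $\Gamma^+$ may be infinite. The next result requires no information about them.

**Theorem 12** *Fix $k$, and let $U$ have at least three points. A schedule is successful for every $q$ satisfying (A) if and only if $\Sigma(\gamma)=\infty$ for all $\gamma$.*

For example, $\tau_n=1$ and $H_n\log n\to\infty$ always suffice.

**Proof:** Suppose $\Sigma(\gamma)<\infty$. Take $K=\{n(x)\le3\}$, with $E=\gamma$ for $n(x)\in\{1,2\}$ and $E=0$ otherwise. Lemma 4 with $A=\{n(x)\ge2\}$ and $h=0$ shows that the schedule fails. We turn to the converse.

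*Step 1: a dual norm.* For $\sigma\in L^1(m)$ define
$$|\sigma|_\beta^2=\sup_{\phi\text{ bounded}}\Big\{2\int\phi\sigma\,dm-\mathcal E_\beta(\phi)\Big\}=\min\Big\{\int\theta^2e^{\beta W}dJ:\ \nabla^*\theta=\sigma\Big\}.$$
The equality, with $\min\emptyset=\infty$, is Thomson's principle (cf. [12, Chapter 2]). Here it follows from the Riesz representation theorem in $L^2(e^{-\beta W}J)$.

Let $\sigma'$ result from $\sigma$ after a time $\tau$ at inverse temperature $\beta$. The spectral theorem and the inequality $(1+2\lambda\tau)e^{-2\lambda\tau}\le1$ give
$$\mathcal E_\beta\big(P_\tau(\phi+\psi)\big)\le\mathcal E_\beta(\phi)+\frac1{2\tau}\int\psi^2d\mu_\beta.$$
Test $\sigma$ against $P_\tau(\phi+\psi)$ with $\psi=2\tau\|\sigma'\|_1\operatorname{sign}\sigma'$, and take the supremum over $\phi$. Since $\mu_\beta(K)\le1$, we obtain
$$|\sigma'|_\beta^2+2\tau\|\sigma'\|_1^2\le|\sigma|_\beta^2.\tag{9}$$

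*Step 2: a threshold.* Let $\int\sigma\,dm=0$ and $\epsilon>0$. Consider bounded functions $\theta$ that vanish where $W$ is large. A bounded function annihilating all such $\nabla^*\theta$ is constant, by connectivity. So by Hahn–Banach one of them, $\sigma_1=\nabla^*\theta$, satisfies $\|\sigma-\sigma_1\|_1\le\epsilon$. For all large $r$ we have $e^{-r\beta_1}|\sigma_1|_{\beta_1}^2\le\epsilon^2$.

We may choose such an $r$ with
$$J(r<W\le r+s)\le s\qquad\text{for all }s>0.\tag{10}$$
Indeed, by the Hardy–Littlewood weak type inequality for the finite measure $J\circ W^{-1}$, the set of $r$ violating (10) has finite Lebesgue measure. From (10) and $s^2e^{-bs/2}\le4b^{-2}$ we get
$$\int_{W>r}(W-r)^2e^{-b(W-r)}dJ\le8b^{-3},\qquad b>0.\tag{11}$$

*Step 3: damping the flow above the threshold.* Given $\sigma_n$, let $\sigma_n'$ be its image under stage $n$. Let $\theta_n$ attain the minimum in $|\sigma_n'|_{\beta_n}^2$, and set
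$$\sigma_{n+1}=\nabla^*\big(\theta_n\,e^{-(\beta_{n+1}-\beta_n)(W-r)_+/2}\big),\qquad Z_n=e^{-r\beta_n}|\sigma_n|_{\beta_n}^2.$$
By construction and (9),
$$Z_{n+1}\le\int\theta_n^2e^{\beta_n(W-r)}dJ\le Z_n-2\tau_ne^{-r\beta_n}\|\sigma_n'\|_1^2.$$
Thus the middle term is at most $\epsilon^2$. Since $\Sigma(r)=\infty$, also $\liminf\|\sigma_n'\|_1=0$.

It remains to bound the error caused by damping. By Cauchy–Schwarz, Minkowski's inequality and (11),
$$\begin{aligned}\|\sigma_{n+1}-\sigma_n'\|_1&\le2\epsilon\Big(\int_{W>r}\big(e^{-\beta_n(W-r)/2}-e^{-\beta_{n+1}(W-r)/2}\big)^2dJ\Big)^{1/2}\\&\le\sqrt8\,\epsilon\int_{\beta_n}^{\beta_{n+1}}b^{-3/2}db.\end{aligned}$$
These errors sum to at most $6\epsilon\beta_1^{-1/2}$. The evolution contracts $L^1(m)$, so
$$\lim_{t\to\infty}\|T_{0t}\sigma\|_1\le\epsilon\big(1+6\beta_1^{-1/2}\big).$$
As $\epsilon$ is arbitrary, the schedule is successful. □

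## 5 Discussion

We apply the criterion to object recognition and show where it stops being valid.

### 5.1 Examples

Let each object $u$ cover a nonempty subset $R(u)$ of a finite pixel lattice $T$. Suppose the likelihood is positive and depends only on the silhouette $\bigcup_{u\in x}R(u)$. Take the Strauss prior $p(x)\propto\lambda^{n(x)}\eta^{s(x)}$, where $s(x)$ counts overlapping pairs, $\lambda>0$ and $0\le\eta<1$. The example in [11, §7.1] has $\lambda=.0025$ and $\eta=.25$.

**Corollary 13** *For this model $\Gamma<\infty$. Convergence in total variation to $\pi_\infty$ holds for all absolutely continuous initial laws (for $k=1$, all initial laws) if and only if $\sum\tau_ne^{-\Gamma/H_n}=\infty$. For $\tau_n=1$ and $H_n=c/\log(n+1)$, the condition is $c\ge\Gamma$.*

**Proof:** The likelihood takes finitely many values. Assigning to each object one of its pixels shows that $s(x)\ge n(x)^2/(2|T|)-n(x)/2$. Hence (A) holds, and outside null sets $E$ and $W$ take finitely many values below each level.

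Some object of $x$ overlaps at least $n(x)/|T|-1$ others. So there is an $n_1$ such that every $x\in K$ with $n(x)>n_1$ has an object whose deletion lowers $E$. In particular $n(x)\le n_1$ a.e. on $\mathcal M$.

Let $A$ be a trap of positive depth and $h=\operatorname{ess\,inf}_AE$. Then $n(x)\le n_1$ a.e. on $A\cap\{E=h\}$, since otherwise such deletions would leave $A$ with $W\le h$. So $h$ ranges over a finite set. One of the sets $A\cap\{E=h\}$ and $\mathcal M\setminus A$ is separated from $\emptyset$ by $\partial A$. Deleting objects from its members shows that
$$\operatorname*{ess\,inf}_{\partial A}W\le\max\{E(x):x\in K,\ n(x)\le n_1\}.$$
There are thus only finitely many positive depths. Apply Theorem 7 and Corollary 8. □

*The gain over coupling bounds.* Divide $U$ into $N\ge2$ cells of positive measure, allow at most one object per cell, and take $E(x)=N-n(x)$ and $k=1$. A trap with lowest energy $h>0$ can be left by a birth with $W=h-1$. Within $\mathcal M$, each object can be resampled along edges with $W=0$. Hence $\Gamma=0$ and every schedule is successful. The rule of [11, §6.2], with its parameter $t_0$ fixed, requires $\tau_n$ of order at least $e^{(N-1)/H_n}$.

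*Assumption (W) cannot be omitted.* In the continuous case, partition $U$ into sets $U_1,U_2,\dots$ of positive measure. Let $k=1$ and $K=\{n(x)\le2\}$. Put $E(\emptyset)=0$, $E(\{u\})=2+1/j$ for $u\in U_j$, and $E=1$ on pairs.

The trap $A=K\setminus\{\emptyset\}$ has depth $1$. Up to null sets, every other trap has boundary edges with $W=1$, and so has depth at most $0$. Choose $\beta_n$ increasing so fast that
$$\sum_n\sum_j\nu(U_j)e^{-\beta_n/j}<\infty,$$
and let $\tau_n=e^{\beta_n}$. Then (5) holds for every trap. However, Lemma 4 applies to $A$ with $h=1$, and $\limsup\mathbb P(X_t\in\mathcal M)<1$ from every start.

### 5.2 Concluding remarks

In the discrete case Theorem 7 belongs to the finite-state theory [3, 8, 14]. Its new content is the continuous case.

For a single posterior violating (W) we have not obtained an exact criterion. Theorem 10 leaves open the range between $\Gamma$ and $\Gamma^+$, including the endpoints. For $k<1$ our results leave out a null set of initial states, which the coupling argument of [11] does cover when the number of objects is bounded. Finally, all comparisons here, including Corollary 9, concern process time and not the number of simulated transitions.
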